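# The Price of Following the Leader in Stochastic Shortest Path with Adversarial Costs and Unknown Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Luo (2021) learn stochastic shortest paths with adversarial costs and unknown transition by running an online optimizer over the occupancy measures that a confidence set allows. With full information their regret is $\tilde O(\sqrt{S^2ADTK})$, for $S$ states, $A$ actions, diameter $D$, optimal hitting time at most $T$, and $K$ episodes. They conjecture a lower bound of $\Omega(\sqrt{SADTK})$.

We show that their rate is the limit of this approach. Follow-the-regularized-leader suffers the conjectured regret for every regularizer of small enough range, however tight its confidence sets are. If each set uses only the samples of its own state-action pair, the bound rises to $\tilde\Omega(\sqrt{S^2ADTK})$. We also prove this larger bound for their mirror descent algorithm. Finally, a learner that plans against forecasts attains $\tilde O(\sqrt{DTK}+DS\sqrt{AK})$ with the same confidence sets. Following the leader is therefore polynomially suboptimal, even for regret against a fixed policy.

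## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner repeatedly travels to a goal in a Markov decision process and pays for each step. We consider the version of Chen and Luo (2021), cited below as CL. The transition is unknown, and an adversary sets the costs of each episode, which are revealed afterwards.

CL prove regret $\tilde O(\sqrt{S^2ADTK})$ and record the lower bound $\Omega(\sqrt{DTK}+D\sqrt{SAK})$. This leaves two factors unexplained, $\sqrt S$ and $\sqrt{T/D}$. They remove the second for i.i.d. costs and conjecture that a non-stationary adversary makes it necessary. We trace each factor to one design choice, and show that neither a better regularizer nor a better concentration inequality removes it.

**Table 1.** Summary of results. FTRL stands for follow-the-regularized-leader. Exact hypotheses are in the theorems.

| Learner | Confidence sets | Regret |
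|---|---|---|
| FTRL | may depend on anything | $\Omega(\sqrt{SADTK})$ (Theorem 1) |
| FTRL | local | $\tilde\Omega(\sqrt{S^2ADTK})$ (Theorem 2) |
| Algorithm 2 of CL | those of CL | $\tilde\Omega(\sqrt{S^2ADTK})$ (Theorem 3) |
| Forecast, then plan | those of CL | $\tilde O(\sqrt{DTK}+DS\sqrt{AK})$ (Theorem 4) |

- (Section 4) The conjecture holds for every learner that approximately minimizes cumulative cost over its confidence set. The cost sequence is fixed in advance and changes twice.
- (Section 5) For sets built pair by pair from transition samples, the lower bound matches the upper bound of CL in all five parameters, up to logarithms.
- (Section 6) Mirror descent with projections need not minimize cumulative cost. A separate argument shows that the analysis of CL is tight for their own algorithm, when $D$ is constant and $T$ is at most about $S\sqrt A$.
- (Section 7) The restriction to a class of learners is essential. Our lower bounds are not minimax bounds, and Theorem 4 shows that in general they cannot be made so.

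**Technical contributions.** The diameter bounds the *average* cost of the optimal policy, so an adversary may put all of that cost into $DK/T$ episodes of cost about $T$. We use the earlier episodes to keep a leader away from the unknown transitions and to discredit the quick route to the goal. The leader must then explore just when exploration is most expensive.

For the factor $\sqrt S$, a coupling argument shows that every valid local confidence set is wide in a typical direction. For mirror descent, we bound the accumulated multipliers of the projections and show that they cannot revive a discredited action.

**Related work.** The known lower bound combines those of Chen, Luo and Wei (2021) and Cohen et al. (2020). Our slow loop with a quick exit comes from the former. Chen, Luo and Rosenberg (2022) obtain the term $\sqrt{S^2ADTK}$ again by policy optimization. Johnson et al. (2025) show that entropic mirror descent loses a logarithmic factor under sparse costs.

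For finite horizons, the factor $\sqrt S$ has been removed by Tiapkin et al. (2025), Li and Tsuchiya (2026) and Zhang (2026). Those bounds scale with the horizon and do not separate $D$ from $T$. Osband and Van Roy (2017) argued that the usual confidence sets are too optimistic by $\sqrt S$. Our Lemma 5 covers all local sets, using the distributions of Paninski (2008).

Building up an action's lead and then spending it is how Braverman et al. (2018) exploit mean-based learners. Cai et al. (2024) show that slow forgetting harms last-iterate convergence. Here it harms ordinary regret. Section 7 uses defensive forecasting (Vovk et al., 2005), in the decision-oriented form of Noarov et al. (2023).

## 2 Preliminaries

An instance has $S$ states, an initial state $s_0$, a goal $g$, a set $\Gamma$ of $SA$ state-action pairs, and a transition $P$. As in CL, $A$ is the average number of actions per state. Episode $k$ has a cost function $c_k\in[0,1]^\Gamma$, revealed when the learner reaches $g$.

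**Learning objective.** The regret $R_K$ is the learner's total cost minus the total expected cost of $\pi^\star$, the best deterministic proper policy in hindsight. The learner knows two bounds. From every state, some policy reaches $g$ in at most $D$ expected steps, and $\pi^\star$ does so in at most $T$.

**Standing assumptions.** We take integers $D\ge3$, $S\ge3D$ with $S-D$ even, $A\ge2$, $T\ge8D$, and $K\ge(SAT)^{C_1}$ for a large universal constant $C_1$. Put
$$H=\lceil 8T\ln K\rceil,\quad \delta=K^{-2},\quad \iota=\ln\frac{(H+2D)KSA}{\delta}=\Theta(\ln K),\quad B=\sqrt{S^2ADTK}.$$
We write "poly" for a quantity bounded by $(SAT\iota)^{O(1)}$, and choose $C_1$ so that each one is at most $K^{1/10}$. The letters $c$ and $C$ denote sufficiently small and sufficiently large universal constants.

**Loop-free model.** Following CL, the learner models the first $H$ steps of an episode and charges an unfinished episode $2D$ further steps of unit cost. An occupancy measure $q(s,a,s',h)$ gives the probability of each transition at each step $h$. Its total mass $|q|$ is the expected length. For a skew parameter $0\le\lambda\le1/(H+2D)$, let $w_h=1+\lambda h\in[1,2]$. The model cost, including the further steps, is
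$$\ell_k(q)=\sum_{s,a,s',h}w_h\,q(s,a,s',h)\,c_k(s,a),\qquad \ell_{<k}=\sum_{j<k}\ell_j .$$

**Confidence sets.** Let $n$ be the number of samples of $(s,a)$ recorded in the first $H$ steps of earlier episodes, or $1$ if there are none. Let $\bar P$ be their empirical frequencies. CL use the box of distributions $p$ satisfying
$$|p(s')-\bar P(s')|\le4\sqrt{\bar P(s')\iota/n}+28\iota/n\quad\text{for all }s'.$$
By their Lemmas 5 and 6, with probability $1-\delta$ all boxes contain $P$, and then every $p$ in a box satisfies
$$|p(s')-P(s'|s,a)|\le8\sqrt{P(s'|s,a)\iota/n}+136\iota/n. \tag{1}$$

We allow any closed convex subsets $\mathcal P_k(s,a)$ of the boxes such that the *good event*, on which all of them contain $P$, has probability at least $1-\delta$. Let $\Delta_k$ be the set of occupancy measures with $|q|\le T$ whose transitions at each step lie in these sets.

The sets are *local* if $\mathcal P_k(s,a)=\mathcal C_{s,a}(Y_1,\dots,Y_n)$ depends only on the recorded successors of $(s,a)$, and, for i.i.d. samples from any $p$, the sets $\mathcal C_{s,a}(Y_{1:n})$ with $n\le K$ all contain $p$ with probability $1-\delta$. The boxes themselves are local.

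**Definition 1.** A *confidence-set learner* picks $\hat q_k\in\Delta_k$, follows the induced policy for $H$ steps, and finishes the episode in any way. Consider its behavior on the good event.

- It is a *$\Psi$-leader* if $\ell_{<k}(\hat q_k)\le\min_{q\in\Delta_k}\ell_{<k}(q)+\Psi$ for all $k$.
- It has *model regret $\Psi$* if $\sum_{j\le k}(\ell_j(\hat q_j)-\ell_j(q))\le\Psi$ for all $k$ and all $q\in\bigcap_{j\le k}\Delta_j$.

FTRL with any regularizer of range at most $\Psi$ is a $\Psi$-leader. The regularizer may be random, non-convex and history-dependent. For the entropy and learning rate of CL, the range is $O(\iota\sqrt{DTK})$. Model regret is what the analysis of an online optimizer bounds.

**Other notation.** We write $\mathbb E_k$ for expectation given the history and the policy of episode $k$. A triple $(s,a,s')$ is *rare* if it has been recorded fewer than $(128H)^2\iota$ times. An episode is *irregular* if its first $H$ steps use a rare triple.

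**Lemma 1.** *At most poly episodes are irregular. On the good event, the model $\hat q_k$ gives every trajectory of at most $H$ steps without rare triples at least half its true probability.*

## 3 The Hard Instances

Put $m=D-2$, $L=\lfloor T/8\rfloor$, $d=(S-D)/2\ge S/3$ and $N=SA-S-3\ge SA/3$.

**Transitions.**

- At $s_0$, action `wait` stays at $s_0$, `old` leads to a state $z$, and `new` leads to a hub.
- The hub has actions $0,\dots,N$, called *arms*. Each leads to a distribution over the *leaves* $(i,y)\in[d]\times\{\pm1\}$.
- A vector $v\in\{\pm1\}^d$ labels the leaves. The single action at $(i,y)$ leads to $g$ if $y=v_i$, and to $z$ otherwise.
- At $z$, action `slow` reaches $g$ with probability $1/L$ and otherwise stays. Action `exit` is the first step of a deterministic corridor of $m$ steps to $g$.

There are $S$ states and $SA$ pairs. The diameter is at most $D$, and every deterministic proper policy has hitting time at most $L+3<T$. Let $p_a$ be the probability that arm $a$ leads on to $z$, and let $p_\star=\min_ap_a$. We will always have $1/4\le p_\star\le1/2$.

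**Costs.** There are four stages, of lengths $K_0,K_1,K_2,K_3$, with $K_2\le K_1$ and
$$K_3=\lfloor mK/(100L)\rfloor=\Theta(DK/T).$$
Action `wait` always costs $1$. For a parameter $\alpha\in(0,1]$, the other costs are as follows, and unlisted costs are zero.

| Stage | `new` | `old` | `slow` | each corridor step |
|---|---|---|---|---|
| 0 | $1$ | $0$ | $1/L$ | $0$ |
| 1 | $\alpha$ | $0$ | $0$ | $1$ |
| 2 | $0$ | $\alpha$ | $0$ | $1$ |
| 3 | $0$ | $0$ | $1$ | $1$ |

In both schedules used below, $\pi^\star$ plays `slow`, so its hitting time from $s_0$ is $\Theta(T)$.

**Analysis.** A learner can escape in two ways: by sampling the arms early, or by using the corridor in stage 3. Let $W$ count the episodes before stage 3 whose first action is not `old`. Let $X$ count the episodes of stage 3 that use `exit` within the first $h_0=\lfloor H/2\rfloor$ steps. Define
$$F=2+4K_0+2\alpha(K_1-K_2+W)+HX.$$
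Let $a_k$ be the arm pulled in episode $k$, with the convention $p_{a_k}=1/2$ if none is pulled.

**Lemma 2.** *Every learner satisfies*
$$\mathbb E R_K\ \ge\ L\,\mathbb E\sum_{k\in\text{stage }3}(p_{a_k}-p_\star)-\mathbb EF .$$

The proof counts only the first $H$ steps of each episode, so it bounds $\mathbb E\min\{R_K,HK\}$. Our lower bounds therefore also apply to guarantees holding with probability $1-O(1/K)$.

## 4 Arbitrary Confidence Sets

*Schedule I* has $K_0=0$, $\alpha=1$ and $K_1-K_2\in\{0,1\}$.

**Analysis.** Stage 3 is a bandit problem with $N$ arms, $K_3$ rounds and losses of scale $L$. Its regret has order $L\sqrt{NK_3}=\Theta(\sqrt{SADTK})$.

**Lemma 3.** *If a learner has $\mathbb EW\le K_3$ on all instances of Section 3, then on one of them $\mathbb ER_K\ge L\sqrt{NK_3}/16-\mathbb EF$.*

Whatever the arms do, `new` trails `old` in cumulative cost until stage 3 begins, and `exit` trails `slow` throughout. A leader therefore makes little use of either escape.

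**Lemma 4.** *Under Schedule I, every $\Psi$-leader has $\mathbb EF\le O(\Psi\iota)+\mathrm{poly}$.*

**Theorem 1.** *Every $\Psi$-leader with $\Psi\le c\sqrt{SADTK}/\iota$ has $\mathbb ER_K=\Omega(\sqrt{SADTK})$ on some instance.*

The usual FTRL regret bound contains the range of the regularizer as a summand. A larger range already puts that bound within a logarithm of the conjectured rate. The confidence sets in Theorem 1 may depend on the costs, even on future ones.

## 5 Local Confidence Sets

Put $n_0=\lceil32K_3/N\rceil$ and $\epsilon=\frac1{64}\sqrt{d/n_0}\le\frac12$, so that $\epsilon K_3L=\Theta(B)$. For $\sigma\in\{\pm1\}^d$, define a distribution on the leaves by
$$\nu_\sigma(i,y)=\frac{1+\epsilon y\sigma_i}{2d}.$$
It leads on to $z$ with probability $\frac12-\epsilon\langle\sigma,v\rangle/(2d)$.

Call an arm *tempting* if some $\sigma'$ with $\langle\sigma',v\rangle\ge d/2$ has $\nu_{\sigma'}$ in the arm's confidence set at every sample size from $0$ to $n_0$.

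**Lemma 5.** *For any local sets, there are $v$ and $\sigma_1,\dots,\sigma_N$ with $\langle\sigma_a,v\rangle\le0$ such that, if arm $a$ has distribution $\nu_{\sigma_a}$, at most $N/8$ of these arms fail to be tempting in expectation.*

The *decoy instance* uses these $N$ arms, called decoys, each of which has $p_a\ge1/2$. Arm $0$ is supported on two leaves and has $p_0=p_\star=1/2-\epsilon/8$.

**Analysis.** Stage 3 is too short to rule out every tempting arm. Small model regret then forces the learner's model cost below the true optimum. Only decoys supply enough optimism for this, and each pull of a decoy loses at least $\epsilon L/8$.

**Lemma 6.** *Let $S^2A\ge C\iota^4$, and consider a confidence-set learner with local sets and model regret $\Psi$. If $\mathbb EW\le K_3$ and $\Psi+\mathbb EF\le cB/\iota^3$ on the decoy instance, then $\mathbb ER_K=\Omega(B/\iota^3)$.*

**Theorem 2.** *Let $\Psi\le cB/\iota^4$. Every $\Psi$-leader with local sets and model regret $\Psi$ has, on some instance,*
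$$\mathbb ER_K=\Omega\big(\sqrt{S^2ADTK}/\ln^3K\big).$$

## 6 The Mirror Descent Algorithm

Algorithm 2 of CL uses the boxes and the skewed measures $\phi(s,a,s',h)=w_h\,q(s,a,s',h)$. With $\psi(\phi)=\eta^{-1}\sum\phi\ln\phi$, it starts at the minimizer of $\psi$ over $\Delta_1$. It then updates by minimizing $\ell_k(q)+D_\psi(\phi,\phi_k)$ over $q\in\Delta_{k+1}$, where $D_\psi$ is the Bregman divergence.

For every $q\in\bigcap_{j\le k}\Delta_j$, the standard analysis (CL, Appendix B.2) gives
$$\sum_{j\le k}\big(\ell_j(\hat q_j)-\ell_j(q)\big)\le O(T\iota/\eta)+\eta\sum_{j\le k}\ell_j(\hat q_j).$$
On our instances the best $q$ has total cost $O(DK)$. So for $\eta\le1/2$, the algorithm has model regret $\Psi_\eta=C(T\iota/\eta+\eta DK)$.

*Schedule II* has $K_0=\lceil8\Psi_\eta\rceil$, $K_2=0$ and $\alpha=6K_0/K_3$.

**Analysis.** Model regret alone controls $W$. The difficulty is $X$, because projections onto moving sets could restore the weight of `exit`. Stage 0 makes the algorithm sample `exit` often. Its box is then so narrow that all projections together undo only a small part of its accumulated cost.

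**Lemma 7.** *Let $D=3$ and $T\Psi_\eta\le cB/\iota^3$. On the decoy instance with Schedule II, the algorithm has $\mathbb EW\le K_3$ and $\mathbb EX\le\mathrm{poly}$.*

**Theorem 3.** *Let $D=3$. For every $\lambda\in[0,1/(H+2D)]$ and every $\eta$ with $T\Psi_\eta\le cB/\iota^3$, Algorithm 2 of CL has $\mathbb ER_K=\Omega(\sqrt{S^2ADTK}/\ln^3K)$ on some instance. This covers the tuning of CL whenever $S\sqrt A\ge CT\ln^4K$.*

The range includes $\lambda=0$, so the bias from skewing is not the cause.

## 7 A Learner That Does Not Follow the Leader

We now forecast each cost function and plan against the forecast. As in Section 6 of CL, the learner may *quit* at any step for a nominal cost $b=2D$, and must quit after $H$ steps. Quitting hands control to the Bernstein-SSP algorithm of Cohen et al. (2020), run with unit costs.

For a transition $P'$ and a policy $\pi$, let $q^{P',\pi}\in\mathbb R^\Gamma$ be the expected visit counts before quitting. Put
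$$V^{P',\pi}(x)=\langle q^{P',\pi},x\rangle+b\Pr(\text{quit}).$$
Given a forecast $x\in[0,1]^\Gamma$, backward induction minimizes this value over policies and over step-dependent transitions in the boxes. Call the resulting policy $\pi_k^x$ and its model visit counts $\hat q_k^x$.

Let $\gamma=1/\sqrt{HDK}$. Let $\mathcal N$ be a $1/K$-net of transitions in row-wise $\ell_1$ distance, with $\ln|\mathcal N|\le\mathrm{poly}$. We use three groups of test vectors $f_{k,i}(x)$:
$$-\gamma H e_{s,a}\ \ ((s,a)\in\Gamma),\qquad \gamma\hat q_k^x,\qquad \frac{q^{P',\pi_k^x}-\hat q_k^x}{4H}\ \ (P'\in\mathcal N),$$
where $e_{s,a}$ is a coordinate vector. Each test has $\ell_1$ norm at most $1/2$. The initial weights $\omega_{1,i}$ give each group mass $1/3$, spread uniformly.

**Algorithm 1.** In episode $k$:

1. Find a distribution on the grid of mesh $1/K$ in $[0,1]^\Gamma$ such that, for all $c'\in[0,1]^\Gamma$,
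$$\mathbb E_x\sum_i\omega_{k,i}\langle f_{k,i}(x),c'-x\rangle\le\frac1K\sum_i\omega_{k,i}.$$
2. Draw $x_k$ from it and execute $\pi_k=\pi_k^{x_k}$.
3. Set $\omega_{k+1,i}=\omega_{k,i}\big(1+\langle f_{k,i}(x_k),c_k-x_k\rangle\big)$.

Step 1 is feasible by the minimax theorem, since for each fixed $c'$ the nearest grid point works.

**Analysis.** Planned values never exceed $b$, so transition errors have scale $D$. The tests make the forecasts nearly unbiased for both the learner and $\pi^\star$.

**Theorem 4.** *Against any adaptive adversary, Algorithm 1 has $R_K=\tilde O(\sqrt{DTK}+DS\sqrt{AK})$ with probability $1-O(\delta)$.*

Up to logarithms, this is below the bounds of Theorems 2 and 3 by a factor $\min\{S\sqrt A,\sqrt{T/D}\}$. It is below the bound of Theorem 1 when $SA$ and $T/(SD)$ are both large. The algorithm takes exponential time, and its purpose is to establish these separations.

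## A Omitted details for Sections 2 and 3

We use the following standard fact (CL, Lemma 24). For adapted $Y_k\in[0,M]$, with probability $1-\delta$,
$$\sum_k\mathbb E_kY_k\le2\sum_kY_k+O(M\iota). \tag{2}$$
Also, $(1-1/L)^{h_0-6}\le K^{-8}$. So for a policy that reaches $z$ by step $h_0$ and then plays `slow` under $P$, runs of more than $h_0-6$ slow steps contribute at most $1$ to the model cost summed over all episodes. The terminal steps add at most $1$ to its expected length.

**Proof of Lemma 1.** Each irregular episode increases the count of a rare triple, which gives the first claim.

Suppose a triple has been recorded $M\ge(128H)^2\iota$ times. Every member of the box gives it a probability within a factor $1\pm r$ of its empirical frequency, where $r=4\sqrt{\iota/M}+28\iota/M\le1/(4H)$. Its model probability is thus at least $1-1/(2H)$ times its true probability. Finally, $(1-1/(2H))^H\ge1/2$. ∎

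**Proof of Lemma 2.** Fix an episode $k$ of stage 3. Draw in advance the number $G_k$ of `slow` actions needed to reach $g$. Let $Z_k$ be $1$ or $0$ according to whether the pulled arm leads on to $z$, and $1/2$ if no arm is pulled. Then $G_k$ is independent of $Z_k$. Put
$$\Lambda_k=\sum_{j=1}^{\min\{G_k,\,h_0-6\}}w_{3+j}\le H,\qquad \bar L=\mathbb E\Lambda_k\ge L-1/K.$$

Let $\chi_k\le H$ be the $w$-weighted cost of the first $h_0$ steps, and let $X_k$ indicate an `exit` among them. We claim that $\chi_k\ge Z_k\Lambda_k$ when $X_k=0$. This is trivial if $Z_k=0$. Otherwise there are three cases.

- The episode lasts more than $h_0$ steps. At most three of the first $h_0$ steps are free, so $\chi_k\ge\sum_{h\le h_0-3}w_h\ge\Lambda_k$.
- It ends sooner and $Z_k=1$. It contains $G_k$ slow steps, starting at step $4$ or later, so $\chi_k\ge\Lambda_k$.
- It ends sooner and no arm is pulled. Then $\chi_k\ge G_k\ge\Lambda_k/2$.

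Consequently,
$$\mathbb E_k\chi_k\ge\bar L\,\mathbb E_kp_{a_k}-H\,\mathbb E_kX_k. \tag{3}$$
With $\lambda=0$, this bounds the true cost. The learner also pays at least $\alpha(K_2-W)$ in stage 2. The policy (`new`, best arm, `slow`) pays at most $2K_0+\alpha K_1+K_3Lp_\star$ in total. Subtracting proves the lemma. ∎

## B Omitted details for Section 4

**Proof of Lemma 3.** This is the argument of Auer et al. (2002). Support all arms on the two leaves $(1,\pm1)$. In the null instance, every $p_a$ is $1/2$. In instance $a\in[N]$, lower $p_a$ by $\beta=\frac18\sqrt{N/K_3}\le\frac14$.

The KL divergence from the null law of the history to its law in instance $a$ is at most $4\beta^2$ times the expected number of pulls of $a$ under the null. An episode contains at most one pull, so these expectations sum to at most $\mathbb EW+K_3\le2K_3$.

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $2\beta\sqrt{K_3/N}=1/4$. Hence in some instance $a$, the expected fraction of stage 3 spent on arm $a$ is at most $1/N+1/4\le1/2$. Lemma 2 gives $\mathbb ER_K\ge L\beta K_3/2-\mathbb EF$. ∎

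**Proof of Lemma 4.** Failure of the good event contributes at most $1$ to each of $\mathbb EW$ and $\mathbb EX$, so we argue on that event. Let $q^{\rm old}$ be the occupancy measure of (`old`, `slow`) under $P$. Its length is at most $L+2$, so it lies in every $\Delta_k$.

*Bounding $W$.* Let $\rho_k$ be the probability that the first action is not `old`. It is the same in the model and in the true process. In stage 1, comparison with $q^{\rm old}$ gives $\rho_k(k-1)\le\Psi+1$. After $j$ episodes of stage 2, it gives
$$w_1\big(\rho_kK_1+(1-\rho_k)j\big)\le w_1j+1+\Psi,$$
so $\rho_k(K_1-j)\le\Psi+1$. Summing yields $\mathbb EW=O((\Psi+1)\iota)$.

*Bounding $X$.* Fix an episode $k$ of stage 3. If a corridor triple is rare, then $X_k=1$ makes the episode irregular. Suppose none is rare, and let $x$ be the model probability of an `exit` in the first $h_0$ steps.

By Lemma 1, the model completes the corridor with probability at least $1/2$. The $\ell_{<k}$-cost from the first such exit onwards is therefore at least $mK/4$. Playing `slow` under $P$ from that point would cost at most $2K_3L+1\le mK/40$. Making this replacement gives an occupancy measure $q'$ with
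$$\ell_{<k}(q')\le\ell_{<k}(\hat q_k)-xmK/5,\qquad |q'|\le T+x(L+1).$$
By convexity, its transitions lie in the confidence sets.

Every first action has cumulative cost at least $K_2$, so $\ell_{<k}(q^{\rm old})\le\ell_{<k}(\hat q_k)+mK/40$. Since $3L+4\le T$, the mixture $(1-\frac x2)q'+\frac x2q^{\rm old}$ has length at most $T$ and lies in $\Delta_k$. It improves on $\hat q_k$ by at least $xmK/12$. Thus $x\le12\Psi/(mK)$, and Lemma 1 gives
$$\mathbb EX\le\frac{24\Psi K_3}{mK}+\mathrm{poly}\le\frac{\Psi}{L}+\mathrm{poly}.$$
As $H/L=O(\iota)$, the lemma follows. ∎

**Proof of Theorem 1.** Lemma 4 gives $\mathbb EW\le\mathbb EF\le O(c)\sqrt{SADTK}+\mathrm{poly}\le K_3$. Apply Lemma 3 with $c$ small enough. ∎

## C Omitted details for Section 5

**Proof of Lemma 5.** Fix an arm. Draw $\sigma$ uniformly, and let $Y$ consist of $n_0$ samples from $\nu_\sigma$. Given $Y$, the coordinates of $\sigma$ are independent. Call their means $\mu_i$.

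A sample $(i,y)$ changes only $\mu_i$, replacing it by $(\mu_i+\epsilon y)/(1+\epsilon\mu_iy)$. The change is a martingale increment with variance
$$\frac{\epsilon^2(1-\mu_i^2)^2}{1-\epsilon^2\mu_i^2}\le\epsilon^2 .$$
Hence $\mathbb E\sum_i\mu_i^2\le n_0\epsilon^2$.

Given $Y$, couple each $\sigma_i$ independently with a uniform sign $v_i$, so that they disagree with probability $|\mu_i|/2$. The expected number of disagreements is at most $\epsilon\sqrt{dn_0}/2=d/128$. So $\langle\sigma,v\rangle\ge d/2$ with probability at least $31/32$. By locality, $\nu_\sigma$ lies in all the arm's sets with probability $1-\delta$. Thus $\sigma$ witnesses that the arm is tempting, except with probability $1/32+\delta\le1/16$.

Being tempting depends only on $(Y,v)$. In the coupling, $v$ is uniform and independent of $Y$. The same failure bound therefore holds when $v$ is drawn independently of both $\sigma$ and $Y$.

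Choose $v$ for which the failure probabilities, averaged over $\sigma$ and summed over arms, total at most $N/16$. At least half of all $\sigma$ have $\langle\sigma,v\rangle\le0$. For each arm, choose the one among these with the least failure probability. The total is then at most $N/8$. ∎

**Proof of Lemma 6.** Draw each arm's recorded samples in advance.

*A tempting arm survives.* By Lemma 5 and Markov's inequality, fewer than $N/2$ decoys fail to be tempting, except with probability $1/4$. The expected number of decoys with more than $n_0$ pulls is at most $2K_3/n_0\le N/16$. So that number is below $N/2$, except with probability $1/8$. Hence, on an event $\mathcal E$ of probability at least $1/2$, the good event holds and some tempting arm is pulled at most $n_0$ times.

On $\mathcal E$, let $q^\circ$ take `new`, then this arm with its witness $\nu_{\sigma'}$, then `slow`, using $P$ for all other transitions. It lies in every $\Delta_k$, and
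$$\sum_k\ell_k(q^\circ)\le4K_0+w_1\alpha K_1+K_3\bar L\Big(\frac12-\frac\epsilon4\Big)+1. \tag{4}$$

*Optimism comes from decoys.* Sum (1) over all successors but the most likely one. This shows that a model transition is within total variation distance
$$8\kappa\sqrt{\iota/n}+136S\iota/n$$
of the true one. Here $\kappa=0$ for deterministic pairs, $\kappa=L^{-1/2}$ for `slow`, $\kappa=1$ for arm $0$, and $\kappa=\sqrt S$ for decoys.

Let $\zeta_k$ be the sum of these bounds along the first $H$ true steps of episode $k$. Let $M$ be the number of decoy pulls in stage 3. Over $t$ uses of a pair, $\sum n^{-1/2}\le H+2\sqrt t$ and $\sum n^{-1}\le H+O(\iota)$. Since `slow` is used at most $HK_3$ times, Cauchy–Schwarz gives
$$\sum_{k\in\text{stage }3}\zeta_k\le O\big(\sqrt{SN\iota M}+\iota\sqrt{K_3}\big)+\mathrm{poly}. \tag{5}$$

Couple the model trajectory with the true one and apply (3). In stage 3, on the good event,
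$$\ell_k(\hat q_k)\ge\bar L\Big(\frac12-\frac\epsilon8\Big)-H\,\mathbb E_k[X_k+\zeta_k].$$
In stage 2, $\ell_k(\hat q_k)$ is at least $w_1\alpha$ times the probability of starting with `old`.

*Conclusion.* Compare these bounds with (4), using the model regret. On $\mathcal E$, this bounds $\epsilon K_3\bar L/8$ by a nonnegative random variable whose expectation is at most $\Psi+\mathbb EF+H\,\mathbb E\sum\zeta_k$. By (5),
$$\frac{\epsilon K_3L}{32}\le\Psi+\mathbb EF+O\big(H\sqrt{SN\iota\,\mathbb EM}+H\iota\sqrt{K_3}\big)+\mathrm{poly}.$$
The left side is $\Theta(B)=\Theta(L\sqrt{SNK_3})$, while $H\iota\sqrt{K_3}=O(\iota^2B/\sqrt{S^2A})$. By the hypotheses, the terms not involving $M$ total at most half the left side. Therefore $\mathbb EM=\Omega(K_3/\iota^3)$. Lemma 2 now gives
$$\mathbb ER_K\ge\epsilon L\,\mathbb EM/8-\mathbb EF=\Omega(B/\iota^3).\qquad∎$$

**Proof of Theorem 2.** Use Schedule I. If $S^2A\ge C\iota^4$, Lemma 4 supplies the hypotheses of Lemma 6. Otherwise $\sqrt S=O(\iota)$, and Theorem 1 gives the claim. ∎

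## D Omitted details for Section 6

**Proof of Lemma 7.** Here $m=1$, so `exit` leads directly to $g$. Write $\Psi=\Psi_\eta$. The hypothesis implies
$$\sqrt K\le\Psi\le\mathrm{poly}\cdot\sqrt K,\qquad \sqrt K/\mathrm{poly}\le\eta K\le\mathrm{poly}\cdot\sqrt K .$$
We argue on the good event. Events of probability $O(\delta)$ contribute $O(1)$ to the expectations.

*Step 1: few early pulls.* Through the end of stage 1, (`old`, `slow`) has model cost at most $2K_0+1$. With $\rho_k$ as in Appendix B, model regret gives $\alpha\sum_{\text{stage }1}\rho_k\le3K_0$. Thus $\mathbb EW\le K_0+K_3/2+1\le K_3$.

*Step 2: many exits in stage 0.* The policy (`old`, `exit`) is free in stage 0, so the learner's model cost there is at most $\Psi$. A true episode with no `exit` in its first $h_0$ steps costs at least $\min\{G_k,L\}/L$ in those steps, and this has mean at least $1/2$.

Let $\xi_k$ be the conditional probability of such an exit or of an irregular episode. Lemma 1 gives $\ell_k(\hat q_k)\ge\frac12(\frac12-\xi_k)$. Hence $\sum_{k\le K_0}\xi_k\ge K_0/2-2\Psi\ge K_0/4$. By (2) and Lemma 1, with probability $1-\delta$ at least $\sqrt K/2$ exits are recorded. Assume this from now on.

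*Step 3: multipliers.* Call $e=(s,a,s',h)$ an edge if it can carry flow. Every box contains a distribution of full support. Mixing a strictly positive flow into that of (`old`, `exit`) shows that $\Delta_k$ has a strictly positive point. The iterates are therefore positive on all edges.

Let $\bar c_k=\sum_{j<k}c_j$ and $\theta_0=0$, and put
$$\theta_k(e)=w_h\big(1+\ln\phi_k(e)+\eta\,\bar c_k(s,a)\big).$$
By first-order optimality, $\hat q_k$ minimizes $\langle\theta_k-\theta_{k-1},q\rangle$ over the polytope $\Delta_k$. Summing the KKT conditions over the first $k$ episodes gives
$$\theta_k(e)=U_k(s,h)-U_k(s',h+1)-\tau_k+\beta_k(e). \tag{6}$$
Here $U_k$ collects the multipliers of flow conservation, with $U_k(g,\cdot)=0$. The number $\tau_k\ge0$ collects those of $|q|\le T$, and $\beta_k$ collects the terms from the box constraints.

The box constraints are homogeneous in $q(s,a,\cdot,h)$, and $P$ satisfies them. So $\sum_{s'}P(s'|s,a)\beta_k(s,a,s',h)\ge0$.

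*Step 4: bounds on $U_k$.* Run any policy under $P$ from $(s,h)$, until the goal or a fixed step, and let $x$ be its flow. Sum (6) against $x$ and use $\phi_k\le2$:
$$U_k(s,h)-\mathbb E\,U_k(\text{endpoint})\le(4+\tau_k)|x|+2\eta\langle x,\bar c_k\rangle. \tag{7}$$
Complementary slackness, the inequality $y\ln(y/y')\ge y-y'$, and nonnegativity of costs give
$$U_k(s_0,1)-\tau_kT=\sum_{j\le k}\langle\theta_j-\theta_{j-1},\hat q_j\rangle\ge\sum_e\phi_1(e)\ln\phi_1(e)\ge-O(T\iota). \tag{8}$$

For (`old`, `slow`), we have $|x|\le T/2$ and $\langle x,\bar c_k\rangle\le\min\{kT,K/50\}$. Combining (7) and (8),
$$\tau_kT/2\le O(T\iota)+2\eta\min\{kT,K/50\}.$$
Applying (7) to `slow` from $z$ now gives
$$U_k(z,h)\le O(T\iota)+0.08\,\eta K\qquad(2\le h\le h_0). \tag{9}$$
It also gives $U_k\le\mathrm{poly}\cdot(1+\eta k)$ everywhere.

For $3\le h\le h_0+1$, any state $s'$ can be reached at step $h$ with probability at least $1/(4d)$. To do so, use `wait` first, and use a decoy if $s'$ is a leaf. Apply (7) to this flow, stopped at step $h$. Together with (8) and the upper bound at the other endpoints, this yields
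$$U_k(s',h)\ge-\mathrm{poly}\cdot(1+\eta k). \tag{10}$$

*Step 5: the box of `exit`.* Fix $2\le h\le h_0$, and abbreviate the edge $(z,\texttt{exit},s',h)$ by $s'$. All recorded successors are $g$. So every box constraint that can be active has the form
$$\sum_{s'\in I}q(s')\le r\sum_{s'}q(s'),\qquad 1/K\le r\le1,$$
where $I$ is either one non-goal state or the set of all of them. By Step 2, $r\le K^{-1/5}$ after stage 0.

A multiplier $\mu\ge0$ on such a constraint adds $\mu r$ to $\beta(g)$. It also adds $\mu$ to $\beta(g)-\beta(s')$ for each $s'\in I$, and leaves the other differences unchanged.

Suppose the constraint for $I$ is active in episode $j$. Then some $s'\in I$ has $\phi_j(s')\ge\phi_j(g)/(SK)$. By (6) and (10),
$$\beta_j(g)-\beta_j(s')=w_h\ln\frac{\phi_j(g)}{\phi_j(s')}-U_j(s',h+1)\le\mathrm{poly}\cdot(1+\eta j).$$
Taking the last such $j\le k$, the multipliers for $I$ up to episode $k$ sum to at most $\mathrm{poly}\cdot(1+\eta k)$. There are $S+1$ choices of $I$. Splitting at the end of stage 0,
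$$\beta_k(g)\le\mathrm{poly}\cdot\big(1+\eta K_0+K^{-1/5}\eta K\big)\le0.01\,\eta K .$$

*Step 6: conclusion.* By (6) and (9), $\theta_k(g)\le0.1\,\eta K$. In stage 3, $\bar c_k(z,\texttt{exit})\ge K/2$, so $\phi_k(g)\le e^{-\eta K/3}$. The model sends at least half of the `exit` flow to $g$. Its probability of an exit within $h_0$ steps is thus at most $2He^{-\eta K/3}\le1/K$. Lemma 1 gives $\mathbb EX\le\mathrm{poly}$. ∎

**Proof of Theorem 3.** By Lemma 7, $\mathbb EF=O(K_0+\alpha K)+\mathrm{poly}=O(T\Psi_\eta)$. Since $\Psi_\eta\ge\sqrt{DTK}$, the hypothesis also implies $S^2A\ge C\iota^4$. So Lemma 6 applies.

For $K$ as large as assumed, CL take $\eta=\sqrt{T/(DK)}$, which gives $\Psi_\eta=O(\iota\sqrt{DTK})$. They take $\lambda=4\sqrt{S^2A/(DTK)}$, which is at most $1/(H+2D)$. ∎

## E Omitted details for Section 7

**Proof of Theorem 4.** Work on the good event. Write $q_k=q^{P,\pi_k}$, $\hat q_k=\hat q_k^{x_k}$ and $q^\star=q^{P,\pi^\star}$, where $\pi^\star$ quits after $H$ steps.

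Along the true trajectory, let $n_h$ be the sample count of the pair used at step $h$. Put
$$u_k=\mathbb E_k\sum_h\frac1{n_h},\qquad u_k'=\mathbb E_k\sum_h\frac{\mathbb 1\{n_h\ge H\}}{n_h}.$$
A count of at least $H$ at most doubles in one episode. So (2) gives $\sum_ku_k'=O(SA\iota)$ and $\sum_ku_k\le\mathrm{poly}$.

*Planning error.* This step follows the idea of Theorem 3 in CL. Let $\hat V_h\in[0,b]$ be the planned values for $x_k$, and let $\hat P_h$ be the planned transitions. At the pair used at step $h$, let $x_{k,h}$ be the forecast cost and $e_h=|(P-\hat P_h)\hat V_{h+1}|$. Put
$$E_k=\mathbb E_k\sum_he_h,\qquad Q_k=\mathbb E_k\sum_h\mathrm{Var}_P(\hat V_{h+1}).$$
Telescoping the Bellman equations gives $V^{P,\pi_k}(x_k)\le\hat V_1(s_0)+E_k$. Optimism gives $\hat V_1(s_0)\le V^{P,\pi^\star}(x_k)$. Telescoping the squared values gives
$$Q_k\le b^2+2b\,\mathbb E_k\sum_h(x_{k,h}+e_h)\le3b^2+4bE_k .$$

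When $n_h\ge H$, bound $e_h$ by centering $\hat V_{h+1}$ and applying (1). Otherwise use $e_h\le b\le bH/n_h$. Cauchy–Schwarz gives $E_k=O(\sqrt{S\iota u_k'Q_k}+bHS\iota u_k)$. Substituting the bound on $Q_k$ and solving gives $E_k=O(b\sqrt{S\iota u_k'}+bHS\iota u_k)$. Hence
$$\sum_k\big(V^{P,\pi_k}(x_k)-V^{P,\pi^\star}(x_k)\big)\le O(\iota DS\sqrt{AK})+\mathrm{poly}. \tag{11}$$

*Forecast error.* Let $g_{k,i}=\langle f_{k,i}(x_k),c_k-x_k\rangle\in[-\frac12,\frac12]$. The cost $c_k$ is fixed before $x_k$ is drawn, so the expected total weight grows by a factor of at most $1+1/K$ per episode. Markov's inequality and $\ln(1+y)\ge y-y^2$ give, with probability $1-\delta$ and for all $i$,
$$\sum_kg_{k,i}\le\sum_kg_{k,i}^2+\ln\frac{3}{\delta\,\omega_{1,i}} .$$

For the first group, use $(y-y')^2\le y+y'$ on $[0,1]$. Each pair then satisfies
$$\sum_k(x_k-c_k)(s,a)\le4\gamma H\sum_kc_k(s,a)+O\big(\iota/(\gamma H)\big).$$
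Since $\|q^\star\|_1\le H$ and $\sum_k\langle q^\star,c_k\rangle\le DK$,
$$\sum_k\langle q^\star,x_k-c_k\rangle\le O(\iota\sqrt{HDK}). \tag{12}$$

For the second group, $g_{k,i}^2\le\gamma^2H\langle\hat q_k,c_k+x_k\rangle$ and $\langle\hat q_k,x_k\rangle\le b$. Rearranging,
$$\sum_k\langle\hat q_k,c_k-x_k\rangle\le4\gamma HbK+O(\iota/\gamma)=O(\iota\sqrt{HDK}). \tag{13}$$

For the third group, take the point $P'\in\mathcal N$ nearest to $P$. Coupling trajectories gives $\|q^{P',\pi_k}-q_k\|_1\le H^2/K$. The same coupling, with (1) and Cauchy–Schwarz, gives $\|q_k-\hat q_k\|_1^2\le\mathrm{poly}\cdot u_k$. Thus $\sum_kg_{k,i}^2\le\mathrm{poly}$, and
$$\sum_k\langle q_k-\hat q_k,c_k-x_k\rangle\le\mathrm{poly}. \tag{14}$$

Adding (11)–(14),
$$\sum_k\big(V^{P,\pi_k}(c_k)-V^{P,\pi^\star}(c_k)\big)\le\tilde O(\sqrt{DTK}+DS\sqrt{AK}).$$

*Realized regret.* A policy with hitting time at most $T$ from every state survives $H$ steps with probability at most $2e^{-H/(4T)}\le2/K^2$ (CL, Lemma 3). So $\sum_kV^{P,\pi^\star}(c_k)$ exceeds the benchmark by at most $1$.

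The learner's nominal cost in an episode lies in $[0,2H]$. By Freedman's inequality, with probability $1-\delta$ its total is at most $(1+2\gamma H)\sum_kV^{P,\pi_k}(c_k)+\iota/\gamma$. The benchmark is at most $DK$, so this preserves the order of the bound.

Finally, the proofs of Lemmas 1 and 17 in CL show that, with probability $1-\delta$, the cost incurred inside Bernstein-SSP is at most $2D$ per invocation plus $\tilde O(D^{3/2}S^2A)$ in total. The nominal quitting costs cover the first part, and the second is poly. ∎
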